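\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\zf}{z_{\mathrm{fl}}}

\begin{document}
\title{The Onset of Mixed Autonomy in Ride-Sharing Networks with Random Scheduled Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a ride-sharing platform that divides individual ride requests in a planar city between autonomous vehicles (AVs) and human-driven vehicles (HVs). The requests form a periodic Poisson timetable, known in advance, with rate proportional to $\lambda$. Prices are fixed, and HVs give one-way rides at a fixed rate of pay. Demand may vary continuously with origin, destination and time of day, subject to a connectivity condition. A deterministic flow model predicts that a large AV fleet appears as soon as AVs cost less than drivers. We show that, as $\lambda\to\infty$, this jump spreads over cost differences of order $\lambda^{-1/3}$, and we determine how the transition begins. With a cost advantage of $\kappa\lambda^{-1/3}$, AVs win a positive market share if $\kappa>\kappa_c$ and not if $\kappa<\kappa_c$, where $\kappa_c$ is given by a spectral formula. Just above the threshold, their share is $\exp(-(C+o(1))/\sqrt{\kappa-\kappa_c})$ with an explicit $C$, and their rides are distributed according to the leading eigenfunctions of a weighted demand kernel. For large $\kappa$, the fleet approaches the deterministic prediction. Finally, for every such demand pattern, giving AVs priority over HVs strictly delays their adoption.
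\end{abstract}

\section{Introduction}
\label{sec:intro}

Ride-sharing platforms have begun to dispatch autonomous vehicles (AVs) next to human-driven vehicles (HVs). A driver can be paid for a single ride, whereas an AV also costs money between a drop-off and the next pickup. Whether a first AV fleet pays for itself therefore depends on how tightly the platform can chain selected rides while leaving the others to drivers.

Much of the existing theory treats riders and vehicles as deterministic flows. Wei, Pedarsani and Coogan \cite{WPC} add AVs to the spatial pricing model of \cite{BCS} and ask at what cost the platform starts to use them, when it mixes the two types, and whether the assignment priority matters. For star-to-complete networks of equidistant locations, they give the cost thresholds in closed form. On the complete network, their platform switches from no AVs to only AVs at cost parity. They also conclude that three priority rules give equal profits. Later work studies strategic repositioning \cite{Gao}, market structure \cite{Lian} and the design of AV service networks \cite{LiZardini}. A flow model, however, lets a vehicle start one ride at the instant it finishes another. Individual requests leave gaps, and aggregate models suggest that these have order $\lambda^{-1/3}$ at demand rate $\lambda$ \cite{Daganzo}. The chaining of individual requests has been studied computationally, for a single type of vehicle, in \cite{Vazifeh}.

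In this paper, we take up the three questions of \cite{WPC} for individual random requests. Locations need not be equidistant, and demand need not be balanced or constant in time. In return, we assume a periodic timetable that is known in advance, fixed prices, and one-way drivers with fixed pay. Write the ratio of AV cost to driver pay as $k=1-\kappa\lambda^{-1/3}$. Our findings hold as $\lambda\to\infty$ with $\kappa$ fixed, for every demand pattern that satisfies the continuity and connectivity conditions of Assumption~\ref{assum:all}.
\begin{enumerate}
\item There is an exact entry threshold
\[
\kappa_c=\max_{s>0}\frac{s}{(2\pi\rho(s))^{1/3}},
\]
where $\rho(s)$ is the spectral radius of the demand kernel with a ride of duration $\tau$ weighted by $e^{s\tau}$. The optimal number of AVs is bounded in expectation below $\kappa_c$ and has order $\lambda$ above it. As $\kappa\downarrow\kappa_c$, the AV market share is
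\[
\exp\bigg(-\frac{(1+o(1))\,\pi\sigma}{\sqrt{6\log(\kappa/\kappa_c)}}\bigg)
\]
for an explicit $\sigma$. Thus the transition always begins with a mixed fleet and without a jump (Theorem~\ref{thm:onset}).
\item The origins, destinations and times of the first AV rides follow an explicit distribution, built from the leading eigenfunctions of the same kernel (Theorem~\ref{thm:where}).
\item As $\kappa\to\infty$, the optimal fleet approaches the largest fleet that the flow model can run without empty time (Theorem~\ref{thm:fluid}).
\item Priority matters. On an interval of costs just past the threshold, a platform that must offer rides to idle AVs first can profitably run only a bounded number of them (Theorem~\ref{thm:priority}).
\end{enumerate}

The closest mathematical work concerns paths of small average weight in a complete graph with independent weights. Aldous \cite{Aldous} found the threshold for that problem, and Ding and Goswami \cite{DG} proved an onset of the form $\exp(-\Theta(\varepsilon^{-1/2}))$ at distance $\varepsilon$ from it. Sharp near-critical results appear in \cite{DSW,AH}, and a similar transition occurs in planted matching \cite{DWXY}. The mechanism is the cutoff effect of Brunet and Derrida \cite{BD}, known for killed branching random walks from \cite{GHS}. From this literature we take the change of measure to a random walk, its confinement to a strip, the extraction of disjoint paths by a second moment bound, and the use of a reserved random sample to join them. Our contribution is the threshold, the onset constant, the location of the fleet and the effect of priority in a spatial model, where gaps are dependent and demand is inhomogeneous. To join the routes in this setting, we use network flow duality.

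Section~\ref{sec:model} defines the model. Sections~\ref{sec:count} and~\ref{sec:close} develop tools for counting routes and for closing them into cycles. Section~\ref{sec:onset} describes the transition, and Section~\ref{sec:priority} treats AV priority. Section~\ref{sec:closed} gives closed forms for networks of districts, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}
\label{sec:model}

We model a steady state by a random timetable that repeats with a fixed period $T$, such as a day or a week.

\subsection{Model Definition}

\underline{\emph{Riders.}} The service area $\Omega\subset\mathbb{R}^2$ is a finite union of compact convex sets with nonempty interiors. Let $\X=\Omega\times(\mathbb{R}/T\mathbb{Z})$, with Lebesgue measure $|\cdot|$. For $\xi=(x,t)$ and $\xi'=(x',t')$, let $\tau(\xi,\xi')\in[0,T)$ equal $t'-t$ modulo $T$. A \emph{request} $w=(w^-,w^+)\in\X^2$ consists of a pickup and a drop-off, and its duration is $\tau(w)$. The requests form a Poisson process on $\X^2$ with intensity $\lambda f$.

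\underline{\emph{Human-driven vehicles.}} Any request can be given to an HV, which is paid one per unit of ride time. This is the one-way service of \cite{WPC} in the extreme case where every driver leaves after one ride. It also describes a platform that buys rides from an outside pool at a posted rate.

\underline{\emph{Autonomous vehicles.}} An AV costs $k$ per unit time and never leaves the platform. When empty, it waits or travels in a straight line at unit speed. The \emph{gap} $\gamma(\xi,\xi')$ from a drop-off $\xi=(x,t)$ to a pickup $\xi'=(x',t')$ is thus the least number that is at least $|x-x'|$ and is congruent to $t'-t$ modulo $T$.

\underline{\emph{Platform.}} The platform sees the timetable and serves every request on time. Prices are fixed, and $f$ is the demand at those prices. Maximizing profit is then the same as minimizing cost.

\begin{assum}
\label{assum:all}
The kernel $f\ge0$ is continuous on $\X^2$ and vanishes unless $\tau\in[\tau_-,\tau_+]$, where $0<\tau_-<\tau_+<T$. For some $n_0$, the $n_0$-fold iterated kernel $f^{(n_0)}$ is strictly positive on $\X^2$.
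\end{assum}

This assumption holds throughout. Its last part plays the role of strong connectivity in \cite{WPC}. It implies that both marginals of $f$ are bounded away from zero.

\subsection{AV Plans and Priority Assignment}

\begin{definition}
A \emph{plan} is a set of requests served by AVs, together with a permutation of this set that gives each request its successor. All other requests go to HVs.
\end{definition}

The rides and gaps along a cycle of the permutation last a whole number of periods, and running the cycle takes that many AVs. The fleet size $z$ of a plan therefore satisfies $Tz=\sum\tau+\sum\gamma$. Put
\[
h=\lambda^{-1/3},\qquad k=1-\kappa h,\qquad g=\gamma/h,
\]
with $\kappa>0$. Compared with using only HVs, the plan saves $\sum\tau-kTz$ per period. This is $h$ times its \emph{value}
\begin{equation}
\label{eq:value}
\kappa Tz-\sum g .
\end{equation}
Let $\Phi(\kappa)$ be the largest value of a plan. A plan is \emph{optimal} if it attains $\Phi(\kappa)$, and \emph{viable} if its value is nonnegative. Every cycle of an optimal plan is viable. A viable plan serves between $kTz/\tau_+$ and $Tz/\tau_-$ requests, so $z/\lambda$ measures the AV market share up to constant factors.

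\begin{definition}
A plan obeys \emph{AV priority} if, whenever $w$ is the successor of $u$, every request $w'$ with $\gamma(u^+,w'^-)<\gamma(u^+,w^-)$ is served by an AV.
\end{definition}

In words, no ride goes to a driver while an AV that could have reached it remains empty. For example, a cycle in which each AV takes the first request that it can reach obeys this rule. We impose the rule only in Section~\ref{sec:priority}. HV priority would leave no rides for AVs, since a driver is always available.

\subsection{The Critical Cost}

Let $\rho(s)$ be the spectral radius of the integral operator on $C(\X)$ with kernel $fe^{s\tau}$. We use the following standard facts \cite{KR,Kato}. For a continuous nonnegative kernel with a strictly positive iterate, the spectral radius is a simple, strictly dominant eigenvalue. It has positive continuous right and left eigenfunctions, and it depends analytically on analytic perturbations of the kernel.

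The function $\psi=\log\rho$ is convex by H\"older's inequality, and $\tau_-\le\psi'\le\tau_+$. Hence $s\psi'(s)=3$ has a unique positive root $s_*$, which maximizes $s^3/\rho(s)$. Write $\rho_*=\rho(s_*)$. Let $\varphi$ and $\tilde\varphi$ be the right and left eigenfunctions at $s_*$, normalized by $\int\varphi\tilde\varphi=1$. Define
\begin{equation}
\label{eq:critical}
\kappa_c=\frac{s_*}{(2\pi\rho_*)^{1/3}},\qquad
\sigma^2=3+s_*^2\psi''(s_*),\qquad
\mu_*(d\xi,d\xi')=\frac{\tilde\varphi(\xi)f(\xi,\xi')e^{s_*\tau(\xi,\xi')}\varphi(\xi')}{\rho_*}\,d\xi\,d\xi'.
\end{equation}
The measure $\mu_*$ is a probability measure with equal marginals. We also put
\begin{equation}
\label{eq:eta}
\eta=3\log(\kappa/\kappa_c),\qquad \Lambda=\pi^2\sigma^2/2,\qquad L_*=\sqrt{\Lambda/\eta}\quad\text{for }\kappa>\kappa_c .
\end{equation}

Positive constants $c,C$ depend only on $\Omega,T,f$, unless a subscript shows a further dependence. The symbols $o(\cdot)$ and $O(\cdot)$ and the phrase ``with high probability'' (w.h.p.) refer to $\lambda\to\infty$ with all other parameters fixed. When $\kappa$ is said to be close to $\kappa_c$, it lies in $(\kappa_c,2\kappa_c)$.

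\section{Counting AV Routes}
\label{sec:count}

A \emph{route} from a drop-off $\xi_0$ is a sequence of distinct requests $w_1,\dots,w_m$. Put $\xi_l=w_l^+$ and $g_l=\gamma(\xi_{l-1},w_l^-)/h$. Give step $l$ the \emph{score}
\[
X_l=s_*\big(\tau(w_l)+hg_l-g_l/\kappa\big),\qquad S_m=X_1+\dots+X_m .
\]
The value of a plan is $\kappa/s_*$ times the total score of its steps. For large $\lambda$,
\begin{equation}
\label{eq:scorebound}
X_l\le s_*\tau_+-s_*g_l/(2\kappa).
\end{equation}
If $g_l$ is bounded and $\lambda$ is large, then $X_l=s_*(\tau(\xi_{l-1},\xi_l)-g_l/\kappa)$.

We compute expectations by the Mecke formula \cite[Ch.~4]{LP}. It states that the expected sum of a nonnegative function over $m$-tuples of distinct Poisson points is its integral against the $m$-fold product of the intensity. In this integral, the remaining points are an independent copy of the process.

Define the \emph{tilted chain} by moving from $\xi$ to $(\xi',g)$ with probability density
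\begin{equation}
\label{eq:tilt}
e^{-\eta}\,e^{s_*(\tau(\xi,\xi')-g/\kappa)}\,\pi g^2f(\xi,\xi')\,\varphi(\xi')/\varphi(\xi).
\end{equation}
This integrates to one because $e^\eta=2\pi\kappa^3\rho_*/s_*^3$. The score of such a move is $s_*(\tau(\xi,\xi')-g/\kappa)$.

\begin{lemma}
\label{lem:count}
Fix $m$ and $\bar g$. On the set $\{g_1,\dots,g_m\le\bar g\}$, the intensity of $(\xi_l,g_l)_{l=1}^m$ over routes from $\xi_0$ has density at most
\begin{equation}
\label{eq:limit}
\prod_{l=1}^m\pi g_l^2f(\xi_{l-1},\xi_l)+o(1),
\end{equation}
uniformly in all arguments. Equality holds if none of $\xi_0,\dots,\xi_{m-1}$ is within distance $h\bar g$ of $\partial\Omega$. The product in \eqref{eq:limit} is $e^{\eta m-S_m}\varphi(\xi_0)/\varphi(\xi_m)$ times the density of the tilted chain.
\end{lemma}

\begin{proof}
The pickups at gap $hg$ from $\xi=(x,t)$ lie at time $t+hg$ in the disc of radius $hg$ about $x$. The density for one step is therefore at most
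\begin{equation}
\label{eq:onestep}
\lambda h\int_{\{x'\in\Omega:\,|x'-x|\le hg\}}f\big((x',t+hg),\xi'\big)\,dx',
\end{equation}
with equality when $hg<T$. Now use $\lambda h^3=1$, the uniform continuity of $f$, and the Mecke formula. The last claim follows by multiplying \eqref{eq:tilt} along the route.
\end{proof}

Under \eqref{eq:tilt}, the variables $s_*g_l/\kappa$ are independent Gamma$(3,1)$ variables, and they are independent of $(\xi_l)$. In particular, the law of $(\xi_l,S_l)$ does not depend on $\kappa$. The chain $(\xi_l)$ has an $n_0$-step density bounded below, so it is uniformly ergodic. The sums of $\tau(\xi_{l-1},\xi_l)$ have asymptotic mean $\psi'(s_*)$ and variance $\psi''(s_*)$ per step \cite{HH}. Thus $S_l$ has drift $s_*\psi'(s_*)-3=0$ and asymptotic variance $\sigma^2$ per step.

By the functional central limit theorem for uniformly ergodic chains \cite[Ch.~17]{MT}, $S_{\lfloor tL^2\rfloor}/L$ converges as $L\to\infty$ to Brownian motion with variance $\sigma^2$. The convergence is uniform in $\xi_0$, because two copies of the chain couple at a time with a geometric tail. We need two facts about this Brownian motion in an interval of length one. Both follow from its sine expansion, for times $A\ge1$.
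\begin{itemize}
\item[(B1)] From any point, it stays in the interval until time $A$ with probability at most $Ce^{-\Lambda A}$.
\item[(B2)] From any point of a compact subset of the interior, it stays in the interval and ends in a given subinterval with probability at least $c'e^{-\Lambda A}$. Here $c'>0$ depends on the two sets but not on $A$.
\end{itemize}

For a continuous function $U$ on $\X^2$, define
\[
K^U_\lambda(\xi,\xi')=\lambda\int f(\zeta,\xi')\,e^{X+U(\zeta,\xi')}\,d\zeta,
\]
where $X$ is the score of the step from $\xi$ to the request $(\zeta,\xi')$. Expression \eqref{eq:onestep} is at most $Cg^2$ for every $g$. So large gaps contribute little by \eqref{eq:scorebound}, and Lemma~\ref{lem:count} gives, uniformly,
\begin{equation}
\label{eq:kernel}
K_\lambda^U\le e^\eta\rho_*^{-1}fe^{s_*\tau+U}+o(1).
\end{equation}

\begin{lemma}
\label{lem:cycles}
Suppose that the kernel $e^\eta\rho_*^{-1}fe^{s_*\tau+U}$ has spectral radius less than one. Then, summing over all cycles $\Gamma$ of distinct requests,
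\[
\E\sum_\Gamma|\Gamma|\exp\Big(\sum_{\text{steps of }\Gamma}(X+U)\Big)=O(1).
\]
\end{lemma}

\begin{proof}
Let $\varphi_U$ be the positive right eigenfunction of this kernel. By \eqref{eq:kernel}, $K_\lambda^U\varphi_U\le r\varphi_U$ for some $r<1$ and all large $\lambda$. Cycles of length $m$ contribute $\int\prod_{l=1}^mK^U_\lambda(\xi_{l-1},\xi_l)$, where $\xi_m=\xi_0$. Bounding the last factor by a constant shows that this is at most $C_Ur^{m-1}$. Sum over $m$.
\end{proof}

The next lemma shows that short loops are rare. For labeled requests $w_1,\dots,w_V$, a \emph{link} from $i$ to $j$ is the condition $\gamma(w_i^+,w_j^-)\le h\bar g$. A set of links divides the $2V$ endpoints into connected classes, which we call \emph{sites}.

\begin{lemma}
\label{lem:sites}
Fix $V$, $\bar g$ and a set of links with at most $V$ sites. The expected number of $V$-tuples of distinct requests that satisfy the links is $O(1)$.
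\end{lemma}

\begin{proof}
Choose one endpoint in each site. Each of the other endpoints, of which there are at least $V$, is confined to a set of volume $O(h^3)$. The Mecke integral is therefore $O(\lambda^Vh^{3V})=O(1)$.
\end{proof}

\begin{lemma}
\label{lem:conc}
For every $\kappa>0$, $(\Phi(\kappa)-\E\Phi(\kappa))/\lambda\to0$ in probability.
\end{lemma}

\begin{proof}
Adding a request cannot decrease $\Phi$. Removing a request from a plan, and joining its predecessor to its successor, changes the value by $O(1/h)$, since all gaps $\gamma$ are bounded. The Poincar\'e inequality for Poisson processes \cite[Ch.~18]{LP} bounds the variance by the integral, against the intensity, of the mean squared effect of adding one point. Hence $\operatorname{Var}\Phi=O(\lambda/h^2)=o(\lambda^2)$.
\end{proof}

\section{Closing Routes into Cycles}
\label{sec:close}

An AV must continue after a profitable route ends, and an empty drive across the city costs order $1/h$ in \eqref{eq:value}. In this section, we show that routes can instead be joined through a small reserve of other rides, at a cost that does not grow with $\lambda$.

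We start with a deterministic statement. Consider a directed multigraph on $M$ nodes with two kinds of arcs. \emph{Paying arcs} $e$ have gains $G_e\in[0,G]$, and \emph{connectors} have gain $-g_0<0$. Let $b_i$ be the number of paying arcs entering node $i$ minus the number leaving it.

\begin{lemma}
\label{lem:close}
Let $c_1,\varepsilon\in(0,1/4]$ and $q>0$. Suppose that every node set $\B$ with $\varepsilon M\le|\B|\le M/2$ satisfies:
\begin{itemize}
\item[(a)] $\sum_{i\in\B}|b_i|\le q|\B|$;
\item[(b)] for each $\B'\subset\B$ with $|\B'|\ge(1-c_1)|\B|$, at least $4q|\B|$ connectors go from $\B^c$ to $\B'$, and at least $4q|\B|$ go from $\B'$ to $\B^c$.
\end{itemize}
Suppose also that every set of at most $2\varepsilon M$ nodes meets at most $W$ paying arcs. Put $H=2g_0/c_1$. Then, for every $J\ge0$, some set of arcs has equal in-degree and out-degree at each node and has total gain at least
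\begin{equation}
\label{eq:close}
\sum_eG_e-GW-J\sum_i|b_i|-qHMe^{-J/H}.
\end{equation}
\end{lemma}

\begin{proof}
For a potential $v$ on the nodes, let $\Delta_ev$ be its value at the head of $e$ minus its value at the tail. By linear programming duality and the integrality of network flows, the largest total gain is the minimum over $v$ of
\begin{equation}
\label{eq:dual}
\sum_{e\text{ paying}}(G_e+\Delta_ev)^++\Pi(v),\qquad \Pi(v)=\sum_{e\text{ connector}}(\Delta_ev-g_0)^+ .
\end{equation}
Fix $v$ and shift it so that zero is a median. Obtain $\tilde v$ by truncating $v$ at its $\lceil\varepsilon M\rceil$-th largest and $\lceil\varepsilon M\rceil$-th smallest values. This changes at most $2\varepsilon M$ nodes and moves each $\Delta_ev$ toward zero. Hence \eqref{eq:dual} is at least
\begin{equation}
\label{eq:trunc}
\sum_eG_e-GW-\sum_i|\tilde v_i||b_i|+\Pi(\tilde v).
\end{equation}

For $a\ge0$, let $F(a)=\#\{i:\tilde v_i>a\}$ and $I(a)=\int_a^\infty F$. Each $F(a)$ is zero or lies in $[\varepsilon M,M/2]$. The penalty $\Pi(\tilde v)$ is the integral over all levels $a$ of the number of connectors from $\{\tilde v\le a\}$ to $\{\tilde v>a+g_0\}$. For $a\ge0$, this number is at least
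\[
4q\big[F(a)-(F(a)-F(a+g_0))/c_1\big].
\]
Indeed, (b) applies whenever the bracket is positive. Integrating from any $a\ge0$ gives
\[
\Pi(\tilde v)\ge4q\big[I(a)-HF(a)/2\big].
\]
If $I(a)\ge HF(a)$ for some $a\in[0,J]$, then $\Pi(\tilde v)\ge2qI(J)$. Otherwise $I'\le-I/H$ almost everywhere on $[0,J]$ and $I(0)\le HM/2$. In either case,
\[
qI(J)\le\tfrac12\Pi(\tilde v)+\tfrac12qHMe^{-J/H}.
\]
By (a), $\sum_i\tilde v_i^+|b_i|\le J\sum_{\tilde v_i>0}|b_i|+qI(J)$. The same argument applies to $-\tilde v$ with all arcs reversed. Adding the two estimates and substituting in \eqref{eq:trunc} gives \eqref{eq:close}.
\end{proof}

We apply this lemma to a graph of cells. Fix $R\ge1$. Partition $\Omega$ into pieces of diameter at most $Rh$ and area at least $c(Rh)^2$. The Voronoi cells of a maximal $Rh/2$-separated subset have these properties. Partition the period into equal slots with length in $[Rh/2,Rh]$. A \emph{cell} is the product of a piece and a slot. Its volume lies between $cR^3/\lambda$ and $CR^3/\lambda$, so the number $M$ of cells has order $\lambda/R^3$.

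Assign a pickup to the cell that contains it, and a drop-off $(x,t)$ to the cell that contains $(x,t+2Rh)$. A drop-off then precedes each pickup of its cell by a time in $[Rh,3Rh]$. It can therefore reach that pickup with $g\le g_0:=3R$. Regard a request, or a sequence of requests, as an arc from the cell of its first pickup to the cell of its last drop-off. Suppose that a set of such arcs shares no requests and has equal in-degree and out-degree at each cell. Pairing arcs within each cell turns it into a plan. Each new step, into a request $w$, has value at least $\kappa\tau(w)-g_0$.

\begin{lemma}
\label{lem:expand}
There are constants $c_1\in(0,1/4]$, $c_2$ and $C_1$ with the following property. Make each request a connector independently with probability $p$. If $\varepsilon\le1/4$ and $pR^3\ge C_1\log(1/\varepsilon)$, then w.h.p.\ condition (b) holds for every $q\le c_2pR^3$.
\end{lemma}

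\begin{proof}
Let $f_h$ be $f$ with drop-off times delayed by $2Rh$. Since $f_h\to f$ uniformly, $f_h^{(n_0)}\ge c$ for large $\lambda$. For measurable $D\subset\X$, every path from $D^c$ to $D$ contains a step from $D^c$ to $D$. Thus
\[
c|D||D^c|\le\int_{D^c\times D}f_h^{(n_0)}\le C\int_{D^c\times D}f_h .
\]
If $|\B|\le M/2$, it follows that the expected number of connectors from $\B^c$ to $\B$ is at least $cpR^3|\B|$. The expected number that enter $\B\setminus\B'$ is at most $Cc_1pR^3|\B|$. For small $c_1$ and $c_2$, the number from $\B^c$ to $\B'$ is therefore Poisson with mean at least $8c_2pR^3|\B|$. It falls below half its mean with probability at most $e^{-c_2pR^3|\B|}$. The same holds in the reverse direction. For $j\ge\varepsilon M$, there are at most $(2e/\varepsilon)^j$ pairs $(\B,\B')$ with $|\B|=j$. With $C_1=3/c_2$, the failure probability is at most $2\sum_{j\ge\varepsilon M}e^{-j}=o(1)$.
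\end{proof}

\section{The Transition to Mixed Autonomy}
\label{sec:onset}

The main result of this section is Theorem~\ref{thm:onset}. The following balance explains the scale $L_*$. By Lemma~\ref{lem:count}, routes that roughly break even multiply by about $e^\eta$ per step. Keeping the running score in a strip of width $L$ costs a factor of about $e^{-\Lambda/L^2}$ per step. The two effects cancel at $L=L_*$, and a climb across such a strip occurs with frequency about $e^{-L}$.

\subsection{Upper and Lower Bounds on the Profit}

\begin{lemma}
\label{lem:upper}
Fix $\delta\in(0,1)$ and put $L=(1-\delta)L_*$. For $\kappa$ close enough to $\kappa_c$,
\[
\limsup_{\lambda\to\infty}\E\Phi(\kappa)/\lambda\le C_\delta L^3e^{-L}.
\]
\end{lemma}

\begin{proof}
Delete one step from each cycle of an optimal plan. Cut the remaining steps into consecutive runs, ending a run as soon as its running score leaves $[0,L]$. Call a run \emph{high} if it leaves above $L$. A high run scores at most $L+s_*\tau_+$, and every other finished run has negative score. In each cycle, the unfinished run and the deleted step together score at most $L+s_*\tau_+$. Hence
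\[
\Phi(\kappa)\le CL\,(N_{\mathrm{high}}+N_{\mathrm{cyc}}),
\]
where $N_{\mathrm{high}}$ counts high runs and $N_{\mathrm{cyc}}$ counts cycles. By \eqref{eq:scorebound}, the scaled gaps in a viable cycle of length at most $V$ are bounded. Lemma~\ref{lem:sites} then gives $\E N_{\mathrm{cyc}}\le O(1)+C\lambda/V$ for each fixed $V$. So $\E N_{\mathrm{cyc}}=o(\lambda)$.

Let $Z_m$ be the supremum, over $\xi_0\in\X$ and $a\in[0,L]$, of the expected sum of $e^{S_m}$ over routes from $\xi_0$ with $a+S_l\in[0,L]$ for all $l\le m$. The Mecke formula gives $Z_{m+m'}\le Z_mZ_{m'}$. These routes have $g_l\le CL$, so for fixed $m$ Lemma~\ref{lem:count} gives
\[
Z_m\le Ce^{\eta m}\sup_{\xi_0,a}\mathbb{P}\big(a+S_l\in[0,L]\text{ for all }l\le m\big)+o(1),
\]
where $\mathbb P$ refers to the tilted chain. Take $m_0=\lceil AL^2\rceil$, and note that $\eta L^2=(1-\delta)^2\Lambda$. By (B1), we have $Z_{m_0}\le1/2$ if first $A=A(\delta)$, then $L$, and then $\lambda$ are large enough. Consequently $\sum_{m\ge0}Z_m\le C_\delta L^2$.

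A high run starts from the drop-off of some request, stays in $[0,L]$ until it has score at least $L-s_*\tau_+$, and ends with a step of positive score. The expected number of choices for the last step is at most $C$. Therefore $\E N_{\mathrm{high}}\le C\lambda e^{-L}\sum_mZ_m$, which proves the lemma.
\end{proof}

\begin{lemma}
\label{lem:lower}
Fix a sufficiently small $\delta>0$. For $\kappa$ close enough to $\kappa_c$,
\[
\liminf_{\lambda\to\infty}\E\Phi(\kappa)/\lambda\ge e^{-(1+C\delta)L_*}.
\]
\end{lemma}

\begin{proof}
Set
\[
L=(1+2\delta)L_*,\qquad \ell=\lceil\delta L^3\rceil,\qquad r=\lceil L^4\rceil,\qquad m=r\ell,\qquad R=L^2 .
\]
Throughout, $L$ is large given $\delta$, and $\lambda$ is large given $L$. Reserve each request as a connector with probability $p=1-e^{-\delta\eta}$. In Steps 1--3 we use only unreserved requests, and we compute scores with $\kappa'=\kappa e^{-\delta\eta/3}$ in place of $\kappa$. Lemma~\ref{lem:count} then holds with $f$ multiplied by $e^{-\delta\eta}$ and with $\eta$ replaced by $\eta'=(1-2\delta)\eta$.

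\underline{Step 1}: We show that confined pieces of route are plentiful.

A \emph{block} consists of $\ell$ steps whose running score stays in $[-L/2,L/2]$ and ends in $[-\delta^3L,0]$. Its scaled gaps are at most $CL$. Let $Q(\xi,\xi')$ be the limiting density, given by Lemma~\ref{lem:count}, of blocks from $\xi$ with last drop-off $\xi'$. We claim that
\begin{equation}
\label{eq:Q}
Q(\xi,\xi')\ge1/|\X|\quad\text{for all }\xi,\xi'.
\end{equation}
We use the blocking argument of \cite{Mog}. Split the first $\ell-n_0$ steps into $\lfloor(\ell-n_0)/(AL^2)\rfloor$ nearly equal stretches, whose lengths are asymptotic to $AL^2$ as $L\to\infty$. Require the running score to stay in $[-L/2,L/2]$ and to lie in $[-2\delta^3L/3,-\delta^3L/3]$ at the end of each stretch. By (B2), each stretch of the tilted chain succeeds with conditional probability at least $e^{-(1+\delta)\Lambda A}$ if $A=A(\delta)$ is large. All stretches thus succeed with probability at least $e^{-(1+\delta)\Lambda\ell/L^2}$. On this event, $e^{-S_{\ell-n_0}}\ge1$.

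Restrict the last $n_0$ steps to $g\le1$. They then change the score by at most $C$, and they lead to any given $\xi'$ with density at least $c$. For $\delta\le1/10$, we have $\eta'L^2=(1-2\delta)(1+2\delta)^2\Lambda\ge(1+3\delta/2)\Lambda$. Hence $Q\ge c\exp(\delta\Lambda\ell/(2L^2))$, which implies \eqref{eq:Q}.

A \emph{tour} is a sequence $P=(w_0,\dots,w_m)$ of distinct requests whose $m$ steps form $r$ consecutive blocks. Give a block from $\xi$ to $\xi'$ the weight $1/(|\X|Q(\xi,\xi'))\le1$, and let $\omega(P)$ be the product of the block weights. After weighting, the limiting density of a block is exactly $1/|\X|$. Thus, from any drop-off, continuations by any given number $j\le r$ of blocks have expected total weight at most $1+o(1)$. Equality holds away from the boundary. In particular,
\begin{equation}
\label{eq:first}
c\lambda\le\E\sum_P\omega(P)\le C\lambda .
\end{equation}

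\underline{Step 2}: We bound the overlaps between tours.

Two different tours \emph{conflict} if they share a request, start in the same cell, or end in the same cell. We claim that, summing over ordered conflicting pairs,
\begin{equation}
\label{eq:second}
\E\sum\omega(P)\omega(P')\le\lambda e^{(1+C_2\delta)L},\qquad C_2=4\Lambda+2 .
\end{equation}
The expected weight of the tours that start, or end, in a given cell is at most $CR^3$. So pairs with no common request contribute at most $CMR^6\le C\lambda R^3$.

Suppose that $P$ and $P'$ share a request and use $V$ requests in all. Link each request to its successor in either tour. The requests then form the $V$ directed edges of a connected multigraph on the sites. If this graph is not a tree, it has at most $V$ sites. By Lemma~\ref{lem:sites}, all such patterns together contribute $O(1)$.

If the graph is a tree, then $P$ and $P'$ are directed paths in it. Their common requests form one stretch $w'_a,\dots,w'_b$ that is consecutive in both. Fix $P$ and the position of this stretch in each tour. There are at most $(m+1)^3$ choices of positions. We bound the weight of $P'$ by keeping only the factors of the complete blocks counted below.

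After $w'_b$, fewer than $\ell$ steps finish the current block, and their total score is at least $-L/2-\delta^3L$. Complete blocks follow. By Lemma~\ref{lem:count}, these continuations have expected weight at most $Ce^{\eta\ell+L/2+\delta^3L}$.

Now consider the requests before $w'_a$. If $a\ge2$, the sequence $w'_0,\dots,w'_{a-2}$ consists of complete blocks followed by fewer than $\ell$ steps with total score at least $-L/2$. Such sequences have expected weight at most $C\lambda e^{\eta\ell+L/2}$. The request $w'_{a-1}$ joins this sequence to $w'_a$, so each of its endpoints is confined to a set of volume at most $CL^3/\lambda$. The expected number of choices for it is at most $CL^6/\lambda$. The product of the two bounds is $CL^6e^{\eta\ell+L/2}$. This also bounds the case $a=1$, which contributes at most $CL^3$, and the case $a=0$.

The tree patterns therefore contribute at most $C\lambda(m+1)^3L^6e^{L+2\eta\ell+\delta^3L}$. Since $\eta\ell\le2\delta\Lambda L$ and $m$ is polynomial in $L$, we obtain \eqref{eq:second}.

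\underline{Step 3}: We select disjoint profitable tours.

Keep each tour independently with probability $\vartheta\omega(P)$, and discard all kept tours that conflict with another kept tour. Take $\vartheta$ to be a small constant times $e^{-(1+C_2\delta)L}$. By \eqref{eq:first} and \eqref{eq:second}, the number $N$ of remaining tours satisfies
\[
\E N\ge c\lambda e^{-(1+C_2\delta)L}.
\]
At the true parameter $\kappa$, the steps of a tour have total value at least
\[
(\kappa-\kappa')\tau_-m-\frac{\kappa'}{s_*}\delta^3Lr
\ \ge\ \kappa'\delta^2Lr\Big(\frac{\Lambda\tau_-}{3}-\frac{\delta}{s_*}\Big)\ \ge\ c\delta^2L^5 .
\]
Here we used $\kappa-\kappa'\ge\kappa'\delta\eta/3$ and $\eta\ell\ge\delta\Lambda L$. This value exceeds $3L^4+g_0$.

\underline{Step 4}: We close the tours into a plan.

Treat the selected tours as paying arcs with gain $G=3L^4$. At most one enters and at most one leaves each cell. Apply Lemma~\ref{lem:close} with
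\[
q=1,\qquad \varepsilon=e^{-3L},\qquad W=4\varepsilon M,\qquad J=L^4,\qquad H=6L^2/c_1 .
\]
Condition (a) holds because $|b_i|\le1$. Condition (b) holds w.h.p.\ by Lemma~\ref{lem:expand}, because $pR^3\ge c\delta L^4$. Since $\sum_i|b_i|\le2N$, we get w.h.p.
\[
\Phi(\kappa)\ge L^4N-12L^4e^{-3L}M-HMe^{-c_1L^2/6}\ge N-\lambda e^{-2L}.
\]
Always $N\le M$ and $\Phi\ge0$, so $\E\Phi(\kappa)\ge\E N-\lambda e^{-2L}-o(\lambda)$. The lemma follows when $C_2\delta<1/2$.
\end{proof}

\subsection{When and How Fast AVs Enter}

\begin{thm}
\label{thm:onset}
Under Assumption~\ref{assum:all}, let $k=1-\kappa\lambda^{-1/3}$ with $\kappa>0$ fixed, and let $\lambda\to\infty$. With $\kappa_c$ and $\sigma$ as in \eqref{eq:critical}, the following hold.
\begin{enumerate}
\item If $\kappa<\kappa_c$, the expected fleet size of an optimal plan is $O(1)$.
\item If $\kappa>\kappa_c$, there is $c_\kappa>0$ such that w.h.p.\ every optimal plan has $z\ge c_\kappa\lambda$.
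\item For every $\delta>0$ and every $\kappa>\kappa_c$ close enough to $\kappa_c$, w.h.p.\ every optimal plan satisfies
\[
e^{-(1+\delta)L_*}\le\frac z\lambda\le e^{-(1-\delta)L_*},\qquad L_*=\frac{\pi\sigma}{\sqrt{6\log(\kappa/\kappa_c)}} .
\]
The upper bound holds for all viable plans.
\end{enumerate}
\end{thm}

\begin{proof}
If $\kappa<\kappa_c$, then $e^\eta<1$. Lemma~\ref{lem:cycles} with $U=0$ bounds the expected number of requests on viable cycles. Each step lasts a bounded time, so the first claim follows.

By \eqref{eq:value}, an optimal plan has $z\ge\Phi(\kappa)/(\kappa T)$. Lemmas~\ref{lem:lower} and~\ref{lem:conc} give the lower bound in the third claim. They also give the second claim, since $\Phi$ is nondecreasing in $\kappa$.

For the upper bound, let $\kappa''=\kappa e^{\delta'\eta/3}$ for a small $\delta'>0$. A plan that is viable at $\kappa$ has value at least $(\kappa''-\kappa)Tz$ at $\kappa''$. Hence $z\le C\Phi(\kappa'')/(\delta'\eta)$. Apply Lemmas~\ref{lem:upper} and~\ref{lem:conc} at $\kappa''$, with parameter $\delta'$. There $L_*$ is replaced by $L_*/\sqrt{1+\delta'}$. Taking $\delta'$ small and absorbing the factors that are polynomial in $L_*$ completes the proof.
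\end{proof}

Just above $\kappa_c$, both vehicle types therefore serve a positive fraction of the requests. The theorem also shows how quickly the utilization of a small AV fleet deteriorates as the fleet grows.

\begin{cor}
\label{cor:empty}
Let $\epsilon_\lambda(a)$ be the least fraction of AV time spent empty among plans with $z\ge a\lambda$. For every $\delta>0$ and every sufficiently small $a>0$, w.h.p.
\[
\bigg|\frac{\lambda^{1/3}\epsilon_\lambda(a)}{\kappa_c}-1-\frac{\pi^2\sigma^2}{6\log^2a}\bigg|\le\frac{\delta}{\log^2a}.
\]
\end{cor}

\begin{proof}
A plan is viable at $\kappa$ exactly when its empty fraction is at most $\kappa h$. Apply the third claim of Theorem~\ref{thm:onset} at the two values of $\kappa$ with $L_*=(1\pm\delta')\log(1/a)$, for a small $\delta'>0$.
\end{proof}

\subsection{Where the First AVs Operate}

\begin{thm}
\label{thm:where}
Under Assumption~\ref{assum:all}, for every continuous $U$ on $\X^2$ there is a constant $C_U$ with the following property. For each $\kappa$ with $0<\eta\le1$, w.h.p.\ the set $\mathcal{R}$ of requests served by AVs in any optimal plan satisfies
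\[
\bigg|\frac1{|\mathcal{R}|}\sum_{w\in\mathcal{R}}U(w)-\int U\,d\mu_*\bigg|\le C_U\sqrt\eta .
\]
\end{thm}

\begin{proof}
Subtract a constant so that $\int U\,d\mu_*=0$. The logarithm of the spectral radius of $\rho_*^{-1}fe^{s_*\tau+tU}$ is a smooth function of $t$. It vanishes at $t=0$, and its derivative there is $\int U\,d\mu_*=0$. So it is at most $C'_Ut^2$ for $|t|\le1$. Lemma~\ref{lem:cycles} therefore applies to both functions
\[
U_\pm=\pm\sqrt\eta\,U-(C'_U+2)\eta .
\]
Since $a\le e^a$, it shows that the maximum over plans of $\sum(X+U_\pm)$ has bounded expectation. An optimal plan has $\sum X\ge0$, and w.h.p.\ it serves a number of requests of order $\lambda$. Dividing by $\sqrt\eta\,|\mathcal{R}|$ proves the claim with $C_U=C'_U+3$.
\end{proof}

\subsection{Recovering the Flow Model}

Define
\[
\zf=\frac1T\max\Big\{\int\tau\,y\ :\ 0\le y\le f,\ \text{the two marginals of $y$ are equal}\Big\}.
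\]
The maximum is attained by weak compactness. It is positive because a small multiple of the density of $\mu_*$ is feasible. In a deterministic flow model, $\lambda\zf$ is the largest AV fleet that can run with no empty time, and this fleet is profitable for every $k<1$. If the two marginals of $f$ are equal, it serves all demand.

\begin{thm}
\label{thm:fluid}
Under Assumption~\ref{assum:all}, for every $\delta>0$ and every sufficiently large fixed $\kappa$, w.h.p.\ every optimal plan satisfies $|z/\lambda-\zf|\le\delta$.
\end{thm}

\begin{proof}
We first prove the upper bound. The counting measure of the requests, divided by $\lambda$, converges weakly to $f$ in probability. If the bound failed with nonvanishing probability, we could choose a sequence of timetables along which this measure converges and the bound fails. A viable plan has $\sum\gamma\le\kappa hTz=O(\lambda h)$. Thus every limit point of the normalized measure of AV requests is at most $f$ and has equal marginals. Since $Tz=\sum\tau+o(\lambda)$, we get $\limsup z/\lambda\le\zf$, a contradiction.

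For the lower bound, let $y$ attain the maximum, and fix small $p,\varepsilon>0$. Independently make each request $w$ a connector with probability $p$, or a paying arc with probability $(1-p)y(w)/f(w)$. Give a paying arc the gain $\kappa\tau(w)-g_0$, which lies in $[0,\kappa\tau_+]$ once $\kappa\ge g_0/\tau_-$.

The numbers of paying arcs that enter and leave cell $i$ are Poisson with means at most $CR^3$. Let $d_i$ be their sum. The means differ only because of the delay $2Rh$. Translation is continuous in $L^1$, so $\sum_i(\E b_i)^2=o(\lambda)$. By Markov's inequality, with probability at least $1/2$,
\[
\sum_ib_i^2\le CR^3M\qquad\text{and}\qquad\sum_id_i^2\le CR^6M .
\]
On this event, the Cauchy--Schwarz inequality gives condition (a) with $q=C\sqrt{R^3/\varepsilon}$, and it allows $W=C\sqrt\varepsilon\,\lambda$. For large $R=R(p,\varepsilon)$, Lemma~\ref{lem:expand} gives (b) for this $q$ w.h.p. Now use Lemma~\ref{lem:close} with $J=0$ and the law of large numbers. With probability at least $1/3$,
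\[
\Phi(\kappa)/\lambda\ge\kappa\big[(1-p)T\zf-C\sqrt\varepsilon\,\big]-C_{p,\varepsilon}-o(1).
\]
By Lemma~\ref{lem:conc}, the same bound holds w.h.p. Use $z\ge\Phi(\kappa)/(\kappa T)$, choosing first $p$ and $\varepsilon$ small and then $\kappa$ large.
\end{proof}

\section{The Effect of AV Priority Assignment}
\label{sec:priority}

AV priority might be expected to favor AVs. Near the threshold, however, an AV is profitable only because it can pass over a nearby request for one with a better continuation. Priority restricts this choice.

\begin{thm}
\label{thm:priority}
Under Assumption~\ref{assum:all}, there is $\kappa_{\mathrm{AV}}>\kappa_c$ such that the following holds for every fixed $\kappa\in(\kappa_c,\kappa_{\mathrm{AV}})$. The largest fleet among viable plans that obey AV priority is bounded in probability as $\lambda\to\infty$. Without the priority rule, the optimal fleet has order $\lambda$ w.h.p.
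\end{thm}

\begin{proof}
The last claim is part of Theorem~\ref{thm:onset}. Let $N_V$ count the viable plans that obey AV priority and serve $V$ requests. We bound $\E N_V$ for $V\le\varepsilon_0\lambda$, where $\varepsilon_0$ is a small constant.

\underline{Step 1}: We translate priority into empty regions.

Label the $V$ requests, fix their successor permutation, and list them cycle by cycle in the order served. Call a drop-off \emph{fresh} if no earlier drop-off in the list is within $2h$ of it in both space and time. The cones $\{\zeta:\gamma(\xi,\zeta)<h\}$ of the fresh drop-offs $\xi$ are disjoint. Each has pickup intensity at least some constant $c_0>0$. If the step from a fresh drop-off has $g\ge1$, AV priority forbids pickups of requests outside the plan in its cone. In the Mecke formula, each such step therefore contributes a factor at most $e^{-c_0}$. We also bound the indicator of viability by $e^{\sum X}$.

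\underline{Step 2}: We show that each step contracts.

Integrate out the pickups. A step from a drop-off that is not fresh has the kernel $K^0_\lambda$, and $K^0_\lambda\varphi\le(e^\eta+o(1))\varphi$ by \eqref{eq:kernel}. A step from a fresh drop-off has a smaller kernel $K^-_\lambda$, which includes the factor $e^{-c_0}$ on $\{g\ge1\}$. Under \eqref{eq:tilt}, that event has probability bounded below. Hence $K^-_\lambda\varphi\le(1-c_3)(e^\eta+o(1))\varphi$ for a constant $c_3\in(0,1)$.

Put $\hat\varphi=(1-c_3)\varphi$ at fresh drop-offs and $\hat\varphi=\varphi$ at the others. Given all drop-offs up to $\xi$, the next one is fresh outside a set of volume at most $CV/\lambda\le C\varepsilon_0$. Both kernels are bounded. So the kernel $K$ that applies at $\xi$ satisfies
\[
\int K(\xi,\xi')\hat\varphi(\xi')\,d\xi'\le\big[(1-c_3)e^\eta+C\varepsilon_0+o(1)\big]\hat\varphi(\xi)\le(1-c_3/2)\,\hat\varphi(\xi),
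\]
provided that $\varepsilon_0$ and $\eta$ are small and $\lambda$ is large. This bound is uniform in $V\le\varepsilon_0\lambda$. Bound the closing step of each cycle by a constant. A cycle of length $m$ then contributes at most $C_3(1-c_3/2)^m$, whatever the earlier cycles are. We may take $C_3$ to be an integer.

\underline{Step 3}: We sum over plans.

The average of $C_3^{\#\text{cycles}}$ over the $V!$ permutations is $\binom{V+C_3-1}{V}$. Therefore
\[
\E N_V\le(V+1)^{C_3}(1-c_3/2)^V\qquad\text{for }V\le\varepsilon_0\lambda .
\]
This bound is summable in $V$ and does not depend on $\lambda$. A plan with $V>\varepsilon_0\lambda$ has $z>\varepsilon_0\tau_-\lambda/T$. By Theorem~\ref{thm:onset}, w.h.p.\ no such plan is viable if $\kappa$ is close enough to $\kappa_c$. Since $z\le CV$, the theorem follows.
\end{proof}

\section{Closed-Form Characterization for Networks of Districts}
\label{sec:closed}

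We now return to demand patterns of the form used in \cite{WPC}. Let $\Omega$ consist of $n$ disjoint compact convex districts of unit area. Requests start in district $i$ at rate $\lambda\theta_i$, and a fraction $\alpha_{ij}$ of them end in district $j$. Endpoints are uniform within districts. Durations have a common continuous density $\nu$ supported in $[\tau_-,\tau_+]$. Thus $f=\theta_i\alpha_{ij}\nu(\tau)$. Write $\hat\nu(s)=\int e^{s\tau}\nu(\tau)\,d\tau$.

\begin{prop}
\label{prop:districts}
Suppose that the matrix $\mathbf{D}=[\theta_i\alpha_{ij}]$ is primitive. Let $\rho_{\mathbf D}$ be its Perron eigenvalue, with left and right eigenvectors $u$ and $v$ such that $u^{\top}v=1$. Then Assumption~\ref{assum:all} holds, and
\[
\kappa_c=\frac1{(2\pi\rho_{\mathbf D})^{1/3}}\max_{s>0}\frac{s}{\hat\nu(s)^{1/3}} .
\]
The constant $\sigma$ depends only on $\nu$. The measure $\mu_*$ gives rides from $i$ to $j$ the mass $u_i\theta_i\alpha_{ij}v_j/\rho_{\mathbf D}$.
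\end{prop}

\begin{proof}
High powers of $\mathbf{D}$ are positive, and high convolution powers of $\nu$ are positive modulo $T$. This gives Assumption~\ref{assum:all}. The functions equal to $v_i$ and to $u_i$ on district $i$ are positive right and left eigenfunctions of $fe^{s\tau}$, with eigenvalue $\rho_{\mathbf D}\hat\nu(s)$. Substitute in \eqref{eq:critical}.
\end{proof}

The network therefore affects the threshold only through its Perron eigenvalue. The flows of the first AVs are those of the weighted maximal entropy chain \cite{Parry} of the demand matrix. As the support of $\nu$ shrinks to a point $\tau_0$, we have $s_*\to3/\tau_0$ and $\sigma^2\to3$. The formulas then become
\begin{equation}
\label{eq:equal}
\kappa_c=\frac{3}{e\,\tau_0\,(2\pi\rho_{\mathbf D})^{1/3}},\qquad L_*=\frac{\pi}{\sqrt{2\log(\kappa/\kappa_c)}} .
\end{equation}

The star-to-complete networks of \cite{BCS,WPC} have $\theta_i=1$, and all except the pure star are primitive. For these networks $\rho_{\mathbf D}=1$, so they share one entry threshold in our model, however unbalanced they are. On the complete network, the flow model of \cite{WPC} jumps from HV-only to AV-only at $k=1$. With individual requests, AVs enter at $k=1-\kappa_c\lambda^{-1/3}$ and first serve a very small share. Their share approaches one as $\kappa$ grows.

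For a sense of scale, take 100 requests per square kilometer per hour, rides of 12 minutes, and an empty speed of 20 km/h. Restoring units in \eqref{eq:equal} gives an entry discount of
\[
1-k=\frac{3}{e\cdot0.2\cdot(2\pi\cdot100\cdot20^2)^{1/3}}\approx8.7\% .
\]
This evaluates the leading term only, and we have no error bound at finite $\lambda$. It is similar in size to the discount $1-k_2\approx8.2\%$ that demand imbalance produces in the first example of \cite{WPC}.

\section{Conclusion}
\label{sec:conclusion}

For a large Poisson timetable that is known in advance, with one-way drivers at fixed pay, we found the cost at which AVs enter a ride-sharing network, the rate at which their share first grows, and the rides that they take. All three are determined by the leading eigenvalue and eigenfunctions of one family of demand kernels. The jump in the flow model becomes a transition on the scale $\lambda^{-1/3}$, and AV priority strictly delays its start.

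Our results describe the two ends of this transition. They do not give the AV share at intermediate $\kappa$, or the exact threshold under AV priority. Drivers who stay for several rides, prices that respond to the fleet, and requests that arrive without notice are also outside the model. Each of these could change the constants obtained here.

\end{document}
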